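\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\title{\bf Exact control of continuum crowds with a localized vector field:\\
minimal time and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd moves along a given smooth vector field in $\R^d$, and a Lipschitz control acts on it only inside a convex open set. For finitely many agents, exact controllability holds as soon as the initial and final positions cross this set, and the minimal time is found by sorting entry times. We study the same problem for a continuum of agents.

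For a crowd filling a compact submanifold of dimension $k$, with $d\geqslant 2k+2$ and with arbitrary smooth bounded Lipschitz interactions, we characterize the minimal time to reach an open target. Without interactions and for $d\geqslant4$, we prove that the crossing condition gives exact controllability between all pairs of arcs if and only if an explicit monoid satisfies Ore's conditions. Finally, for each $d\geqslant4$ we build one vector field for which exact controllability of the continuity equation between smooth densities on diffeomorphic balls is undecidable. The minimal time then has no computable bound, although every agent enters the control set within time $2$.
\end{abstract}

\section{Introduction}

The control of crowds asks what can be achieved by acting on a small part of a population, or on a small part of the space it occupies. Egress and traffic problems are the usual motivations, see \textit{e.g.} \cite{CPT}. A strategy designed for $n$ agents is of use for large populations only if it remains well posed as $n$ grows. This paper examines that passage to the continuum, for exact controllability and for the minimal time.

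We use the model of Duprez, Morancey and Rossi \cite{DMR18}, to which we add an optional interaction term. Agents are labelled by the points $\sigma$ of a compact smooth manifold $I$, possibly with boundary, carrying a probability measure $m$. A \emph{configuration} is a continuous map $e:I\to\R^d$, and it generates the velocity field
\[
V_e(y):=v(y)+\int_I K(y,e(\sigma))\,dm(\sigma).
\]
The drift $v$ and the kernel $K$ are smooth, bounded and Lipschitz. The control acts in a nonempty open convex set $\omega\subset\R^d$, and the agents move according to
\begin{equation}\label{ode}
\partial_t x(\sigma,t)=V_{x(\cdot,t)}(x(\sigma,t))+\one_\omega(x(\sigma,t))\,u(x(\sigma,t),t),
\qquad x(\cdot,0)=e.
\end{equation}
When $K=0$, the distribution $\mu(t)$ of the agents solves the continuity equation
\begin{equation}\label{pde}
\partial_t\mu+\nabla\cdot\big((v+\one_\omega u)\mu\big)=0 .
\end{equation}

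The known results concern $K=0$. They assume a geometric condition: initial positions cross $\omega$ forward in time, and target positions cross it backward in time. For finite $I$, this gives exact controllability, and the minimal time is obtained by sorting the entry times \cite{DMR18}. For compactly supported absolutely continuous measures, it gives approximate controllability in the Wasserstein distances $W_p$, $p<\infty$ \cite{DMR19}, with a similar formula for the time \cite{DMR20}. These strategies give up a small part of the mass. Exact controllability is obtained in \cite{DMR19} only with Borel controls, for which uniqueness may be lost. Lipschitz controls are ruled out because their flows are homeomorphisms, and two measures need not be related by one.

This leaves the natural question open. Suppose that the two crowds \emph{are} diffeomorphic. Does the geometric condition allow one to steer the first exactly to the second, and in what time?

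We show that a new obstruction appears, already for a straight segment in the plane (Example~\ref{ex:plane}). An orbit of $v$ may leave $\omega$ and come back. Each agent thus writes a word, whose letters are its successive excursions, and neighbouring agents must write equivalent words. For one-dimensional crowds in $\R^d$, $d\geqslant4$, we prove that this is the only obstruction. We then show that it can encode the word problem of any finitely presented semigroup. Consequently, for $d\geqslant 4$, no effective criterion can replace the geometric condition, and no computable formula can replace that of \cite{DMR18}.

Several ideas are borrowed. Deforming trajectories through trajectories is the monotonic homotopy of Colonius, Kizil and San Martin \cite{CKS}, and our monoid is an explicit form of the fundamental monoid of directed topology \cite{Grandis}. That continuity of a motion planner is a real constraint is the theme of \cite{Farber}. The general position argument is Whitney's, see \cite{Hirsch}, and transferring undecidability through a geometric model of a presentation goes back to Markov \cite{Markov}. Classical undecidability results in dynamics and control simulate a machine along one trajectory \cite{Moore,BT}. Here each single agent is trivially controllable, and the computation runs along the crowd. For the control of diffeomorphisms and ensembles by Lie bracket methods, see \cite{AC,AS,Rag,BP}, and \cite{GPS} for nonlocal equations.

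\begin{remark}
Our necessary conditions apply to crowds of any dimension, and the undecidability result concerns full-dimensional crowds. The general sufficient conditions are proved only for thin crowds. We do not know whether exact controllability is decidable for $d=2$ or $d=3$.
\end{remark}

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ex} summarizes the construction of the control and gives three examples.

\section{Main results}\label{sec:main}

All controls are assumed to satisfy the following condition, under which \eqref{ode} and \eqref{pde} are well posed.

\begin{cond}[Carath\'eodory condition]
The field $\one_\omega u$ is bounded, measurable in time, and Lipschitz in space uniformly in time.
\end{cond}

A control is \emph{regular} if it is also smooth in space, piecewise smooth in time, and zero outside a compact subset of $\omega$. The controls that we construct are regular. We write $\Phi_t$ for the flow of $v$, and $t^0(x):=\inf\{t\geqslant0:\Phi_t(x)\in\omega\}$.

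\begin{cond}[Geometric condition, \cite{DMR18,DMR19}]\label{geo}
Two compact sets $X^0,X^1$ satisfy this condition if the forward orbit of each point of $X^0$ and the backward orbit of each point of $X^1$ meet $\omega$.
\end{cond}

We compare \eqref{ode} with a problem in which agents are steered individually.

\begin{definition}
A \emph{plan} of duration $T$ is a continuous map $\gamma:I\times[0,T]\to\R^d$ for which there is a compact set $C\subset\omega$ such that
$\partial_t\gamma(\sigma,t)=V_{\gamma(\cdot,t)}(\gamma(\sigma,t))$
on every time interval on which $\gamma(\sigma,\cdot)$ avoids $C$. It goes \emph{from $e$ to $O$} if $\gamma(\cdot,0)=e$ and $\gamma(I,T)\subset O$.
\end{definition}

Inside $C$ the agents of a plan move as they like, and they may pass through one another.

\begin{theorem}\label{th:time}
Let $I$ have dimension $k$, let $e:I\to\R^d$ be a smooth embedding, let $O\subset\R^d$ be open, and let $T>0$.
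\begin{itemize}
\item[(i)] If a control steers $e$ into $O$ at time $T$, then there is a plan of duration $T$ from $e$ to $O$.
\item[(ii)] If $d\geqslant2k+2$ and there is such a plan, then a regular control steers $e$ into $O$ at time $T$.
\end{itemize}
Hence, for $d\geqslant 2k+2$, the infimum time to steer $e$ into $O$ equals the infimum duration of plans from $e$ to $O$.
\end{theorem}

Item (ii) fails for $k=1$ and $d=3$, see Example~\ref{ex:white}. \textbf{In the rest of this section, $K=0$.} The existence of plans is then governed by the following object.

\begin{definition}
An \emph{excursion} is an element of
$R:=\{(p,t)\in\omega\times[0,\infty):\Phi_t(p)\in\omega\}$.
We denote by $[p,t]$ its connected component in $R$. The \emph{excursion monoid} $\E$ is generated by these components, subject to the relations
\begin{equation}\label{rel}
[p,0]=1,\qquad [p,s]\,[\Phi_s(p),t]=[p,s+t]
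\end{equation}
for all $s,t\geqslant0$ and all $p$ such that $p,\Phi_s(p),\Phi_{s+t}(p)\in\omega$.
\end{definition}

A \emph{queue} is a smooth embedding $\alpha$ of a compact interval in $\R^d$. To \emph{evacuate} a crowd is to steer all of it into $\omega$ at some time. An \emph{entry schedule} of $\alpha$ is a subdivision $\sigma_0<\dots<\sigma_n$ of its interval, together with continuous functions $\tau_i\geqslant0$ on $[\sigma_{i-1},\sigma_i]$ such that $\Phi_{\tau_i(\sigma)}(\alpha(\sigma))\in\omega$. By compactness, one exists as soon as $t^0$ is finite on the queue.

For $0<i<n$, the orbit of $\alpha(\sigma_i)$ is in $\omega$ at the two times $\tau_i(\sigma_i)$ and $\tau_{i+1}(\sigma_i)$. Let $g_i\in\E$ be the class of the excursion between them. We consider the following equations in the unknowns $z_1,\dots,z_n\in\E$:
\begin{equation}\label{sys}
z_i=g_i\,z_{i+1}\ \text{ if }\tau_i(\sigma_i)\leqslant\tau_{i+1}(\sigma_i),
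\qquad
z_{i+1}=g_i\,z_i\ \text{ otherwise.}
\end{equation}

\begin{theorem}\label{th:ore}
Let $d\geqslant4$ and $K=0$.
\begin{itemize}
\item[(i)] A queue can be evacuated if and only if \eqref{sys} has a solution for at least one of its entry schedules.
\item[(ii)] The following properties are equivalent.
\begin{itemize}
\item[(a)] For all queues $\alpha^0,\alpha^1:[0,1]\to\R^d$ whose images satisfy Condition~\ref{geo}, some control steers $\alpha^0$ exactly to $\alpha^1$ in finite time.
\item[(b)] For all $g,h\in\E$, one has $g\E\cap h\E\neq\varnothing$ and $\E g\cap\E h\neq\varnothing$.
\end{itemize}
\end{itemize}
\end{theorem}

The two properties in (b) are known as Ore's conditions \cite{CP}.

We now turn to densities. Let $\overline B$ be the closed unit ball of $\R^d$. Let $\mathcal P$ be the set of polynomial maps $P:\R^d\to\R^d$ with rational coefficients that embed $\overline B$ and satisfy $t^0\leqslant2$ on $P(\overline B)$. Let $\mu_P$ be the image under $P$ of the uniform probability on $\overline B$, and let $\mu^1$ be the uniform probability on $\frac12\overline B$. These two measures have smooth positive densities on their supports, and one is the image of the other by a diffeomorphism. We denote by $T_e(P)\in[0,\infty]$ the infimum time to steer \eqref{pde} exactly from $\mu_P$ to $\mu^1$.

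\begin{theorem}\label{th:undec}
Let $d\geqslant4$ and let $\omega$ be the open unit ball. There is a smooth compactly supported drift $v$ with the following properties.
\begin{itemize}
\item[(i)] No algorithm decides, given $P\in\mathcal P$, whether $T_e(P)<\infty$.
\item[(ii)] No algorithm computes, given $P\in\mathcal P$, an integer that bounds $T_e(P)$ whenever $T_e(P)<\infty$.
\item[(iii)] Both statements remain true if only regular controls are allowed, or if the goal $\mu(T)=\mu^1$ is relaxed to $W_\infty(\mu(T),\mu^1)<1/2$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rk:discrete}
All these pairs satisfy Condition~\ref{geo}. At any time $T>2$, every finite subset of $P(\overline B)$ can be steered exactly to any disjoint configuration of the same size in $\omega$ \cite{DMR18}, and $\mu_P$ can be steered approximately to $\mu^1$ in $W_1$ \cite{DMR20}.

The obstruction is nevertheless visible on finite crowds. Let $X_n$ be an $\eta$-dense finite subset of a compact set $X$ that cannot be evacuated at time $T$. Suppose that a control steers $X_n$ into a compact set $C\subset\omega$ at that time. Some point of $X$ ends outside $\omega$, so Gronwall's lemma gives
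\[
\int_0^T \operatorname{Lip}\big(v+\one_\omega u(\cdot,t)\big)\,dt\ \geqslant\ \log\frac{\dist(C,\R^d\setminus\omega)}{\eta}.
\]
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Minimal time for thin crowds}

Controls will be produced by the following observation.

\begin{lemma}\label{lem:ext}
Let $e_t:I\to\R^d$, $t\in[t_1,t_2]$, be a smooth family of embeddings. Let $b:I\times[t_1,t_2]\to\R^d$ be smooth, and let $C\subset\omega$ be a compact set such that $e_t(\sigma)\in C$ whenever $b(\sigma,t)\neq0$. Then there is a smooth field $U$, zero outside a compact subset of $\omega$, with $U(e_t(\sigma),t)=b(\sigma,t)$.
\end{lemma}

\begin{proof}
The map $(\sigma,t)\mapsto(e_t(\sigma),t)$ is an embedding with compact image, so $b$ extends smoothly from this image. Multiply the extension by a function in $C_c^\infty(\omega)$ equal to $1$ on $C$.
\end{proof}

Two embeddings of a closed $k$-dimensional ball in $\omega$ are isotopic in $\omega$ if $k<d$, or if $k=d$ and they have the same orientation \cite[Ch.~8, \S3]{Hirsch}. When $K=0$, Lemma~\ref{lem:ext} with $b=\partial_te_t-v(e_t)$ therefore steers one exactly to the other, in any positive time. We call this a \emph{rearrangement inside $\omega$}.

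Below, $\|\cdot\|$ is the uniform norm on $I$. In the next result, $\gamma(\cdot,0)$ need not be injective.

\begin{proposition}\label{prop:approx}
Let $d\geqslant2k+2$, let $\gamma$ be a plan of duration $T>0$, and let $\varepsilon>0$. There is $\delta>0$ such that, for every smooth embedding $e$ with $\|e-\gamma(\cdot,0)\|\leqslant\delta$, some regular control gives $\|x(\cdot,T)-\gamma(\cdot,T)\|<\varepsilon$.
\end{proposition}

\begin{proof}
We alternate free motion with fast corrections inside $\omega$.

\textbf{Step 1: one correction without collisions.}
Let $f:I\to\R^d$ be a smooth embedding, and let $\beta:I\to[0,1]$ and $b:I\to\R^d$ be smooth. Put $\hat f:=(f,1)\in\R^{d+1}$. We claim that, for almost every $d\times(d+1)$ matrix $A$, all the maps
\[
f^s:=f+s\beta\,(b+A\hat f),\qquad s\in[0,1],
\]
are embeddings.

Let $s>0$ and $\sigma\neq\sigma'$. The difference $f^s(\sigma)-f^s(\sigma')$ is affine in $A$, with linear part $sA\big(\beta(\sigma)\hat f(\sigma)-\beta(\sigma')\hat f(\sigma')\big)$. The vector in parentheses vanishes only if $\beta(\sigma)=\beta(\sigma')=0$, and then the difference is $f(\sigma)-f(\sigma')\neq0$. Otherwise the equation $f^s(\sigma)=f^s(\sigma')$ imposes $d$ independent conditions on $A$. There are $2k+1<d$ parameters $(s,\sigma,\sigma')$. The matrices for which a solution exists thus lie in a finite union of smooth images of manifolds of dimension less than $d(d+1)$, which is a null set.

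Similarly, for a unit tangent vector $\xi$ of $I$, the vector $df^s\xi$ is affine in $A$, with linear part $sA\,d(\beta\hat f)\xi$. If $d(\beta\hat f)\xi=0$, then $d\beta\,\xi=0$ and $\beta=0$ at the base point, so $df^s\xi=df\,\xi\neq0$. Otherwise the same count applies, with $2k$ parameters. This proves the claim.

If moreover $f^s(\sigma)\in\omega$ for all $s$ and all $\sigma\in\operatorname{supp}\beta$, then Lemma~\ref{lem:ext} gives a field $U(x,s)$, compactly supported in $\omega$, whose flow carries $f$ to $f^1$.

\textbf{Step 2: following the plan.}
Let $C$ be the compact set of the plan. Choose $r>0$ such that the closed $3r$-neighbourhood of $C$ lies in $\omega$. Choose $L$ such that, for all configurations $f,f'$,
\[
|V_f|\leqslant L,\qquad |V_f(y)-V_{f'}(y')|\leqslant L\max(|y-y'|,\|f-f'\|).
\]
Let $\Delta=T/N$, $t_j=j\Delta$ and $\gamma_j=\gamma(\cdot,t_j)$. Let $\eta$ be the supremum of $\|\gamma(\cdot,t)-\gamma(\cdot,t')\|$ for $|t-t'|\leqslant\Delta$. It tends to $0$ with $\Delta$, and we assume $\eta<r$.

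Let $\mathcal F$ be the time-$\Delta$ map of \eqref{ode} with $u=0$, acting on configurations. It is $e^{L\Delta}$-Lipschitz and satisfies $\|\mathcal Ff-f\|\leqslant L\Delta$. It preserves smooth embeddings, since it composes them with the flow of a field that is smooth in space. If $\dist(\gamma_{j+1}(\sigma),C)>r$, then $\gamma(\sigma,\cdot)$ avoids $C$ on $[t_j,t_{j+1}]$. Comparing velocities then gives
\begin{equation}\label{defect}
|\mathcal F\gamma_j(\sigma)-\gamma_{j+1}(\sigma)|\leqslant\vartheta\Delta,\qquad\vartheta:=L(\eta+L\Delta).
\end{equation}

We define embeddings $e_j$ by induction, with $e_0=e$. Let $\beta_j:I\to[0,1]$ be smooth, equal to $1$ where $\dist(\gamma_{j+1},C)\leqslant r$, and supported where this distance is less than $2r$. Apply Step~1 to $f=\mathcal Fe_j$ and $\beta_j$, choosing $b$ and a small generic $A$ so that
$\|b+A\hat f-(\gamma_{j+1}-f)\|\leqslant\Delta^2$.
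Set $e_{j+1}:=f^1$. Then
\[
|e_{j+1}-\gamma_{j+1}|\leqslant(1-\beta_j)\,|f-\gamma_{j+1}|+\Delta^2 .
\]
By \eqref{defect}, the errors $\delta_j:=\|e_j-\gamma_j\|$ satisfy $\delta_{j+1}\leqslant e^{L\Delta}\delta_j+\vartheta\Delta+\Delta^2$. Hence $\delta_j\leqslant e^{LT}\big(\delta+T(\vartheta+\Delta)\big)$.

Choose $N$ large and $\delta$ small, so that $\delta_j<\varepsilon$ and $L\Delta+\delta_j+\eta+\Delta^2\leqslant r$ for all $j$. Each $f^s$ then stays within $r$ of $\gamma_{j+1}$, hence in $\omega$ on $\operatorname{supp}\beta_j$. So the $j$-th correction is realized by a field $U_j$ as in Step~1.

\textbf{Step 3: the control.}
For small $\zeta>0$, let $u(x,t)=\zeta^{-1}U_j\big(x,1+(t-t_{j+1})/\zeta\big)$ on $[t_{j+1}-\zeta,t_{j+1}]$, and $u=0$ at other times. After rescaling time on these short intervals, the velocity is $U_j+\zeta V$. By Gronwall's lemma, $x(\cdot,T)\to e_N$ uniformly as $\zeta\to0$.
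\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
\textbf{Item (i).} The field $\one_\omega u$ is Lipschitz and vanishes outside $\omega$. Let $\chi_n\in C_c^\infty(\omega;[0,1])$ equal $1$ on $\{|x|\leqslant n,\ \dist(x,\R^d\setminus\omega)\geqslant1/n\}$. Then $\chi_nu\to\one_\omega u$ uniformly on bounded sets. Velocities are uniformly bounded, so Gronwall's lemma shows that the corresponding solutions converge uniformly. Each of them is a plan, and for large $n$ it ends in the open set $O$.

\textbf{Item (ii).} Apply Proposition~\ref{prop:approx}, with $\varepsilon$ smaller than the distance from $\gamma(I,T)$ to $\R^d\setminus O$.
\end{proof}

\subsection{Exact controllability of queues}

From now on $K=0$. A \emph{route} is a plan for one agent that ends in $\omega$. A \emph{family} of routes depends continuously on a parameter in a compact interval, has continuous durations, and uses one compact set $C$. Letting each route wait at its endpoint turns a family into a plan.

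Let $\gamma$ be a route that also starts in $\omega$. A subdivision of its time interval is \emph{adapted} if $\gamma$ is in $\omega$ at each subdivision time, and each piece either stays in $\omega$ or is an orbit segment of $v$. The pieces that leave $\omega$ are then excursions. Their product in $\E$, in chronological order, is the \emph{class} of $\gamma$.

\begin{lemma}\label{lem:class}
Adapted subdivisions exist, and the class does not depend on the one chosen. It is constant in any family of routes starting in $\omega$.
\end{lemma}

\begin{proof}
The times at which $\gamma\notin\omega$ form a compact subset of the interior of the time interval. Cover it by the interiors of finitely many disjoint closed intervals on which $\gamma$ avoids $C$. Their endpoints give an adapted subdivision.

An excursion that stays in $\omega$ can be shrunk in $R$ to duration $0$, so its class is $1$. By \eqref{rel}, inserting one more subdivision time therefore leaves the product unchanged. Any two adapted subdivisions have a common refinement, so the class is well defined.

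The subdivision built above is described by open conditions: each piece stays in $\omega$, or avoids $C$ and has its ends in $\omega$. It thus remains adapted for nearby routes of a family, and its excursions remain in the same components of $R$.
\end{proof}

For $p\in\omega$ and a list $\mathbf x=((p_1,t_1),\dots,(p_n,t_n))$ of excursions, we define the \emph{standard route} $\Pi(p,\mathbf x)$. It goes straight from $p$ to $p_1$ in unit time, follows $v$ for time $t_1$, goes straight to $p_2$ in unit time, and so on.

\begin{lemma}\label{lem:join}
Two routes starting at $p\in\omega$ and having the same class belong to one family of routes starting at $p$.
\end{lemma}

\begin{proof}
Since $\omega$ is convex, the portions of a route between its excursions can be straightened, and their durations changed, continuously. A final portion in $\omega$ can be cut off. So every route is joined to a standard one. The following operations on $\mathbf x$ are realized by families:
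\begin{itemize}
\item moving one excursion inside its component, which is path connected because $R$ is relatively open in $\R^d\times[0,\infty)$;
\item merging $(q,s),(\Phi_s(q),t)$ into $(q,s+t)$, by shortening the wait between them;
\item deleting an excursion of duration $0$, by straightening.
\end{itemize}
By \eqref{rel}, two lists with the same product in $\E$ are related by finitely many of these operations and their inverses.
\end{proof}

\begin{lemma}\label{lem:prefix}
Consider a family of routes $\gamma_\sigma$, $\sigma\in[s,s']$, starting at $\Phi_{t(\sigma)}(p(\sigma))$, where $p(\sigma)\in\omega$ and $t(\sigma)\geqslant0$ are continuous. Assume that $t(s)=0$ and that $\gamma_{s'}$ starts in $\omega$. Then the classes $z$ of $\gamma_s$ and $z'$ of $\gamma_{s'}$ satisfy $z=[p(s'),t(s')]\,z'$.
\end{lemma}

\begin{proof}
Precede $\gamma_\sigma$ by the orbit segment of duration $t(\sigma)$ issued from $p(\sigma)$, and apply Lemma~\ref{lem:class}.
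\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ore}]
\textbf{Item (i), necessity.} Theorem~\ref{th:time} gives a plan $\gamma$ from $\alpha$ to $\omega$, with compact set $C$. If $\alpha(\sigma)\in\omega$, put $\tau=0$. Otherwise choose $\tau$ such that $\gamma(\sigma,\tau)\in\omega$ and $\gamma(\sigma,\cdot)$ avoids $C$ on $[0,\tau]$. In both cases, all agents near $\sigma$ follow $v$ on $[0,\tau]$ and are in $\omega$ at time $\tau$.

By compactness we obtain an entry schedule with constant functions $\tau_i$. Let $z_i$ be the class of $\gamma(\sigma,\cdot)$ restricted to $[\tau_i,T]$. By Lemma~\ref{lem:class}, it does not depend on $\sigma\in[\sigma_{i-1},\sigma_i]$. Cutting the route of the agent $\sigma_i$ at the times $\tau_i$ and $\tau_{i+1}$ gives \eqref{sys}.

\textbf{Item (i), sufficiency.} Represent each $z_i$ by a list $\mathbf x_i$. Let the agent $\sigma\in[\sigma_{i-1},\sigma_i]$ follow $v$ until time $\tau_i(\sigma)$, and then the standard route with list $\mathbf x_i$. The agent $\sigma_i$ receives two routes. They agree until the smaller of its two entry times, and by \eqref{sys} their remaining parts have the same class. Lemma~\ref{lem:join} joins them by a family.

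Inserting these families, we obtain a plan from $\alpha\circ\rho$ to $\omega$, where $\rho$ is a continuous nondecreasing surjection of the interval that pauses at each $\sigma_i$. Approximate $\rho$ uniformly by a diffeomorphism $\tilde\rho$, and apply Proposition~\ref{prop:approx} to $\alpha\circ\tilde\rho$. This embedding has the same image as $\alpha$. Hence $\alpha$ is evacuated by a regular control, within the duration of the plan.

\textbf{Item (ii), (b) implies (a).} Take any entry schedule of $\alpha^0$. We solve the equations \eqref{sys} one at a time, starting from $z_1=1$. An equation $z_{i+1}=g_iz_i$ defines $z_{i+1}$. For an equation $z_i=g_iz_{i+1}$, choose $y,y'\in\E$ with $z_iy=g_iy'$. Multiply $z_1,\dots,z_i$ on the right by $y$, which preserves the previous equations, and set $z_{i+1}=y'$. By Item~(i), $\alpha^0$ can be steered to a queue in $\omega$.

Reversing excursions identifies the excursion monoid of $-v$ with the opposite monoid of $\E$. So the same argument in reversed time shows that some queue in $\omega$ can be steered exactly to $\alpha^1$. A rearrangement inside $\omega$ connects the two queues.

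\textbf{Item (ii), (a) implies (b).} Let $g,h\in\E$. Take standard routes of classes $g$ and $h$ from a common point, and regard them as the two halves of one path. Approximate this path uniformly by a queue $\alpha^0$. The set $\{t^0<\infty\}$ is open, so it contains $\alpha^0$. Taking $\alpha^1$ in $\omega$, we see that $\alpha^0$ can be evacuated. Theorem~\ref{th:time} then gives a plan from $\alpha^0$ to $\omega$.

The part of $\alpha^0$ that approximates an excursion $(p,t)$ has the form $s\mapsto\Phi_s(\tilde p(s))$, $s\in[0,t]$, with $\tilde p(s)$ close to $p$. In particular $[\tilde p(t),t]=[p,t]$. The other parts of $\alpha^0$ lie in $\omega$. Let $z$ be the class of the route of the middle agent, and let $z',z''$ be those of the two end agents. Applying Lemma~\ref{lem:prefix} to each part gives $z=gz'=hz''$. The second condition in (b) follows by reversing time.
\end{proof}

\subsection{Undecidability}

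Let $\mathcal A$ be a finite alphabet, with a finite set of relations $ab=c$ between letters. A \emph{chain} is a finite sequence of words, each obtained from the previous one by replacing a factor $ab$ with $c$, or conversely. For nonempty words $w,w'$, let $\ell(w,w')$ be the least $\ell$ such that a chain of words of length at most $\ell$ joins $w$ to $w'$. We set $\ell(w,w')=\infty$ if no chain joins them. The next result shows that the minimal time measures $\ell(w,w')$.

\begin{proposition}\label{prop:real}
Let $d\geqslant4$ and let $\omega$ be the open unit ball. For every such presentation there are a smooth compactly supported drift $v$, a constant $c_0$, and a computable map $(w,w')\mapsto P\in\mathcal P$ such that:
\begin{itemize}
\item[(i)] if $P(\overline B)$ can be evacuated at time $T$, then $\ell(w,w')\leqslant c_0(T+|w|+|w'|)$;
\item[(ii)] if $\ell(w,w')<\infty$, a regular control steers $\mu_P$ exactly to $\mu^1$ in time at most $c_0\,\ell(w,w')$.
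\end{itemize}
\end{proposition}

\begin{proof}
Add a letter $\#$ that occurs neither in the relations nor in $w,w'$. We first build a vertical drift and a star-shaped control set in $\R^{d-1}\times\R$, and then change coordinates. We write $p\preceq q$ if $q-p$ is a nonnegative multiple of the vertical unit vector $\mathbf e_d$.

\textbf{Step 1: a model of the presentation.}
Let $\Gamma$ be the graph with one vertex for each letter and one for each relation. The vertex $r$ of a relation $ab=c$ is joined by three edges to $a$, $b$ and $c$. Embed $\Gamma$ in $\R^{d-1}$ with polygonal edges, which is possible since $d-1\geqslant3$.

On each edge, define heights $h^-<h^+$ that are affine in arclength. At the letter, $(h^-,h^+)=(0,2)$. At $r$, the pair $(h^-,h^+)$ equals $(0,1)$, $(1,2)$ or $(0,2)$, on the first, second or third edge respectively. Put $a^-=(a,0)$ and $a^+=(a,2)$ for each letter, and $r^i=(r,i)$, $i=0,1,2$, for each relation.

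Let $\Lambda$ be the union of the points $a^\pm$ and of the graphs of all the functions $h^\pm$. Let $Z$ be the union of the segments $[a^-,a^+]$ and of the regions between these graphs. Each vertical fibre of $Z$ is a segment. It meets $\Lambda$ exactly in its two ends, except over a relation $r$, where it meets $\Lambda$ in $r^0,r^1,r^2$.

Let $Y$ be the union of the segments joining a point $o$ to the points of $\Lambda$. We claim that $o$ can be chosen so that
\[
Y\cap Z=\Lambda\cup F,
\]
where $F$ is finite, disjoint from $\Lambda$, and has no point over a vertex of $\Gamma$.

Indeed, $\Lambda$ is a finite union of segments and points $S$. The set $Z$ is a finite union of pieces $Q$, which are trapezoids or fibres over vertices. Choose $o$ outside each affine hull $\operatorname{aff}(S\cup Q)$ of dimension at most $3$, which is possible since $d\geqslant4$. For such a pair, the cone over $S$ meets the hull only in $S$. This covers all the fibres over vertices. If the hull has dimension $4$, the cone over $S$ meets $Q$ in at most one point, because two planes sharing a line lie in a $3$-dimensional space. The claim follows.

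\textbf{Step 2: labels.}
We label each pair $p\preceq q$ of points of $Y\cap Z$ by a letter or by the empty word $1$.
\begin{itemize}
\item Pairs with $p=q$ have label $1$.
\item Let $R_a$ consist of $(a^-,a^+)$ and of the pairs $\big((y,h^-(y)),(y,h^+(y))\big)$, for $y$ on a closed edge issued from the letter $a$. This set is compact and path connected. Its elements have label $a$.
\item The remaining pairs involve a point of $F$, so there are finitely many. Each lies over the interior of an edge issued from some letter $a$. Its label is $a$ if $p$ is the bottom of the fibre, and $1$ otherwise.
\end{itemize}
The label is thus constant on each member of a finite partition into compact sets. By inspection of each fibre, for $p\preceq q\preceq q'$ the labels of $(p,q)$, $(q,q')$ and $(p,q')$ form a triple
\begin{equation}\label{triple}
(1,x,x),\qquad(x,1,x),\qquad\text{or}\qquad(a,b,c)\ \text{ with $ab=c$ a relation,}
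\end{equation}
where $x$ is a letter or $1$.

Let $Y_\varepsilon$ and $Z_\varepsilon$ be the open $\varepsilon$-neighbourhoods of $Y$ and $Z$. By compactness, ordered pairs and triples in $Y_\varepsilon\cap Z_\varepsilon$ are uniformly close to ordered pairs and triples in $Y\cap Z$ when $\varepsilon$ is small. Give each ordered pair in $Y_\varepsilon\cap Z_\varepsilon$ the label of the nearest member of the partition. For small $\varepsilon$, this label is locally constant and satisfies \eqref{triple}. Moreover, there is $t_*>0$ such that the label is $1$ whenever $|q-p|<t_*$. We fix such an $\varepsilon$.

\textbf{Step 3: the drift and the control set.}
Let $v=\kappa\,\mathbf e_d$, where $\kappa\in C_c^\infty(Z_\varepsilon;[0,1])$ equals $1$ near $Z$. Both $Y$ and $Y_\varepsilon$ are star-shaped about $o$. The radial function of $Y$ is upper semicontinuous, and that of $Y_\varepsilon$ is lower semicontinuous and strictly larger. A smooth function strictly between them defines a star-shaped open set $\omega$ with $Y\subset\omega\subset Y_\varepsilon$.

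If $\kappa(p)>0$, give the excursion $(p,t)$ the label of the pair $p\preceq\Phi_t(p)$, which lies in $Y_\varepsilon\cap Z_\varepsilon$. If $\kappa(p)=0$, give it the label $1$. In the latter case nearby excursions hardly move, so they also have label $1$. We obtain the following properties.
\begin{itemize}
\item[(L1)] The label is locally constant on $R$, and equals $1$ on excursions of duration less than $t_*$.
\item[(L2)] When an excursion is cut at a point of $\omega$, the three labels satisfy \eqref{triple}.
\item[(L3)] The elements of $R_a$ are excursions of duration at most $2$. For a relation $r$ of the form $ab=c$, one has $(r^0,r^1)\in R_a$, $(r^1,r^2)\in R_b$ and $(r^0,r^2)\in R_c$.
\end{itemize}

For each letter $a$, choose a small open ball $B_a\subset\R^{d-1}$ centred at $a$, and put
\[
D_a=B_a\times(-\nu,2+\nu),\qquad D_a^-=B_a\times(-\nu,\nu),\qquad D_a^+=B_a\times(2-\nu,2+\nu).
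\]
We take $B_a$ and $\nu<1/2$ so small that $\kappa=1$ on $D_a$ and that the closures of $D_a^\pm$ lie in $\omega$. All excursions from $D_a^-$ to $D_a^+$ then lie in the component of $(a^-,2)$.

Stretching the rays issued from $o$ and translating gives a diffeomorphism of $\R^d$ that maps $\omega$ onto the unit ball. We transport all objects by it and keep their names. Heights in $D_a$ still refer to the old coordinates. Finally, let $C\subset\omega$ be a closed ball whose interior contains all the sets $D_a^\pm$, and let $D:=\operatorname{int}C\cup\bigcup_aD_a$. Then $t^0\leqslant2$ on $D$.

\textbf{Step 4: the crowds.}
A path on $[0,1]$ \emph{spells} $a_1\cdots a_n$ if there are $0<s_1<s_1'<\dots<s_n<s_n'<1$ such that:
\begin{itemize}
\item on $[s_j,s_j']$ it stays in $D_{a_j}$, and goes from $D_{a_j}^-$ to $D_{a_j}^+$;
\item at all other parameters it lies in $\operatorname{int}C$.
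\end{itemize}
This property is open for uniform convergence.

Let $\Psi_t$ be the flow of $\theta v$, where $\theta:\R^d\to[0,1]$ is smooth, vanishes on $C$, and equals $1$ outside a compact subset of $\omega$. This is the flow of a regular control. It fixes $C$ pointwise. It maps each $D_a$ into itself for $t\geqslant0$, since points move upward and cannot cross $D_a^+$. Hence it preserves spelling. Moreover, under $\Psi_t$ each point of $D$ is in $\omega$ at some time in $(0,3)$.

For each letter $a$, fix a polygonal loop $\pi_a$ with rational vertices that spells $a$. We take all these loops with the same base point. By compactness there is a rational $\delta>0$ such that:
\begin{itemize}
\item every path within $\delta$ of $\pi_a$ spells $a$;
\item every closed ball of radius $\delta$ centred on a loop lies in $D$, and is mapped into $\omega$ by some $\Psi_t$, $t\in(0,3)$.
\end{itemize}

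Given $w,w'$, let $\alpha_0:[-1,1]\to\R^d$ be the polygonal path such that, for $\sigma\in[0,1]$, $\alpha_0(\sigma)$ runs through the loops of $w\#$ and $\alpha_0(-\sigma)$ runs through those of $w'\#$. Write the points of $\overline B$ as $(\sigma,y)\in\R\times\R^{d-1}$. We look for a polynomial map $P$ with rational coefficients such that
\begin{equation}\label{P}
P\text{ embeds }\overline B,\qquad |P(\sigma,y)-\alpha_0(\sigma)|<\delta\ \text{ on }\overline B .
\end{equation}
Such a map exists: approximate $\alpha_0$ by a smooth embedded arc, thicken it to a thin tube, and approximate in $C^1$ by polynomials. For a given $P$, \eqref{P} is a first-order statement about real numbers with rational coefficients, so it is decidable \cite{Tarski}. We take the first $P$ that satisfies it in some enumeration. This procedure uses only the finite rational data $\pi_a,\delta$, so it is computable.

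Since $P(\overline B)\subset D$, we have $P\in\mathcal P$. The two halves of the queue $\alpha(\sigma):=P(\sigma,0)$, read from $\sigma=0$, spell $w\#$ and $w'\#$.

\textbf{Item (i).}
Theorem~\ref{th:time} gives a plan of duration $T$ from $\alpha$ to $\omega$. For any route that starts in $\omega$, reading the labels along an adapted subdivision gives a word. If the duration is at most $T+3$, then by (L1) this word has length at most $\ell_1:=(T+3)/t_*$. By (L2), inserting a subdivision time changes it by at most one replacement. The proof of Lemma~\ref{lem:class} therefore shows that all words read in one family of such routes are joined by chains of words of length at most $\ell_1$.

Let $z(\sigma)$ be a word read on the route of an agent $\sigma$ that starts in $\omega$. Consider the half of $\alpha$ that spells $w\#=a_1\cdots a_n$. On $[s_j,s_j']$, let $t(\sigma)$ be the positive part of the height of $\alpha(\sigma)$ minus that of $\alpha(s_j)$. Then $t(s_j)=0$, $t\leqslant3$, and $\alpha(\sigma)=\Phi_{t(\sigma)}(p(\sigma))$ with $p(\sigma)\in D_{a_j}^-$.

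The family used in Lemma~\ref{lem:prefix} thus joins $z(s_j)$ to $a_jz(s_j')$. On the intervals in between, $\alpha$ lies in $\omega$, so the words at their two ends are joined as well. Hence $z(0)$ is joined to $w\#z(1)$, and likewise to $w'\#z(-1)$. All words involved have length at most $\ell_1+|w|+|w'|+1$.

The letter $\#$ occurs in no relation. Keeping only what precedes the first $\#$ in each word, we obtain a chain from $w$ to $w'$, with the same bound.

\textbf{Item (ii), Step 1: evacuating the core.}
Let $\ell=\ell(w,w')$. The halves of the queue $\Psi_3\circ\alpha$ still spell $w\#$ and $w'\#$. Subdivide it at $0$ and at the points $s_j,s_j'$ of both halves. Take $\tau=\max(0,2-\text{height})$ on the intervals $[s_j,s_j']$, and $\tau=0$ on the others. The class $g_i$ in \eqref{sys} is $[a_j^-,2]$ at each $s_j$, and $1$ at the other subdivision points.

To each interval, assign the list of the excursions $(a^-,2)$, for the letters $a$ that are spelled after this interval in its half. This solves \eqref{sys} at each nonzero subdivision point. At $0$, we must join the lists of $w\#$ and $w'\#$. By (L3), a replacement $ab\to c$ is realized by moving two excursions in $R_a$ and $R_b$, merging them, and moving the result in $R_c$. We do this along a chain of words of length at most $\ell$.

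Every route used then consists of at most $\ell+2$ orbit segments of duration at most $3$, separated by paths in $\omega$ of bounded duration. The proof of Theorem~\ref{th:ore}(i) gives a regular control $u_*$ that evacuates $\Psi_3\circ\alpha$ in time $O(\ell)$. By continuity, $u_*$ also evacuates a neighbourhood $N$ of this queue.

\textbf{Item (ii), Step 2: thinning the crowd.}
Consider the set of $(t,\sigma)\in(0,3)\times[-1,1]$ such that $\Psi_t$ maps the closed ball of centre $\alpha_0(\sigma)$ and radius $\delta$ into $\omega$. It is relatively open and projects onto $[-1,1]$. So there is a smooth $\beta\geqslant0$, compactly supported in this set, with $\int_0^3\beta(t,\sigma)\,dt=1$ for all $\sigma$. For $\lambda>0$, define embeddings of $\overline B$ by
\[
e_t(\sigma,y):=\Psi_t\Big(P\big(\sigma,\ e^{-\lambda\int_0^t\beta(s,\sigma)ds}\,y\big)\Big),\qquad t\in[0,3].
\]
The difference $\partial_te_t-(\theta v)(e_t)$ vanishes unless $(t,\sigma)\in\operatorname{supp}\beta$. In that case, by \eqref{P}, $e_t(\sigma,y)$ lies in a fixed compact subset of $\omega$. By Lemma~\ref{lem:ext}, a regular control steers $e_0=P$ to $e_3$. For large $\lambda$, we have $e_3(\overline B)\subset N$.

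We then apply $u_*$. A rearrangement inside $\omega$ finally steers the resulting embedding to $x\mapsto x/2$, composed with a reflection if the orientation requires it. In both cases the final measure is $\mu^1$, and the total time is $O(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
By the theorem of Post and Markov, there is a finitely presented semigroup in which equality of words is undecidable \cite{Post}. Introduce a new letter for each prefix, of length at least $2$, of each side of each relation. Then identify the two letters that represent the two sides of a relation. This gives a presentation of the same semigroup with relations of the form $ab=c$. Let $v$ be the drift given by Proposition~\ref{prop:real}.

If $W_\infty(\mu(T),\mu^1)<1/2$, then the support of $\mu(T)$ lies in $\omega$, so $P(\overline B)$ has been evacuated. For each variant of the problem, the infimum time $T_e$ therefore satisfies
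\[
\ell(w,w')\leqslant c_0\,(T_e+|w|+|w'|),\qquad T_e\leqslant c_0\,\ell(w,w').
\]
Thus $T_e$ is finite if and only if $w$ and $w'$ are equal in the semigroup, which is undecidable. A computable bound on the finite values of $T_e$ would give one on the finite values of $\ell(w,w')$. An exhaustive search among the words of bounded length would then decide equality. This proves the three items.
\end{proof}

\begin{remark}
For $d\geqslant5$ the drift can be chosen bounded and without zeros, with a cylinder as control set. Perform Steps 1--3 in dimension $d-1$, and take the drift $(v(x),1-\kappa(x))$ and the control set $\omega\times(-1,1)$. Labelling excursions by their projections preserves (L1)--(L3). The rest of the proof applies with the boxes $D_a\times(-\frac12,\frac12)$ and a compact convex set $C$.
\end{remark}

\section{Algorithm and examples}\label{sec:ex}

For a queue in $\R^d$, $d\geqslant4$, the proofs give the following procedure.

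\medskip\noindent
\textbf{Step 1:} Choose an entry schedule and find a solution of \eqref{sys}.\\
\textbf{Step 2:} Turn derivations of these equalities into a plan, by Lemma~\ref{lem:join}.\\
\textbf{Step 3:} Turn the plan into a control, by Proposition~\ref{prop:approx}.
\medskip

Step 1 takes the place of the sorting in \cite{DMR18}. By Proposition~\ref{prop:real}, one cannot decide in general whether it will succeed. We end with three examples, in which $K=0$. Unbounded drifts are understood to be cut off far from the region of interest.

\begin{example}[No return]
Let $X$ be a compact set of any dimension. Assume that the forward orbit of each point of $X$ meets $\omega$ during exactly one time interval. Choose a compact set $C\subset\omega$ met by all these orbits. Use the velocity $\theta v$, with $\theta$ as in Step~4 of the proof of Proposition~\ref{prop:real}. Each agent follows its own orbit, enters $\omega$ at time $t^0$, and never passes $C$, so it remains in $\omega$. The infimum evacuation time is therefore $\max_Xt^0$, as for finite crowds.
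\end{example}

\begin{example}[Two opposite lanes in the plane]\label{ex:plane}
Let $v(x)=(4-|x|^2)(-x_2,x_1)$, and let $\omega$ be the open disc of centre $(2,0)$ and radius $1$. Consider the straight queue
\[
\alpha(\sigma)=(2-3\sigma/5,\ \sigma),\qquad\sigma\in[-1,1].
\]
One has $1<|\alpha(\sigma)|<2$ for $\sigma>0$, $2<|\alpha(\sigma)|<3$ for $\sigma<0$, and $\alpha(0)\in\omega$. So every agent enters $\omega$. The two ends $\alpha(\pm1)$ lie outside $\omega$. We show that $\alpha$ cannot be evacuated.

Suppose that an excursion $(p,t)$ crosses the negative horizontal axis $n$ times. Assign to it the word $a^n$ if $|p|\leqslant2$, and $b^n$ otherwise. This assignment is locally constant and respects \eqref{rel}. It thus defines a morphism from $\E$ to the free monoid on $a,b$.

Assume that a plan from $\alpha$ to $\omega$ exists, and let $z$ be the word of the agent $0$. For $\sigma\neq0$, precede the route of the agent $\sigma$ by the shortest orbit segment from $(|\alpha(\sigma)|,0)\in\omega$ to $\alpha(\sigma)$. For small $|\sigma|$ this segment lies in $\omega$, so by Lemma~\ref{lem:class} all these routes have the word $z$. For $\sigma=1$ the route leaves $\omega$ on the inner lane, so $z$ begins with $a$. For $\sigma=-1$ it leaves on the outer lane, so $z$ begins with $b$. This is a contradiction.

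In particular, the uniform probability on a thin ellipse around $\alpha$ cannot be steered exactly to the uniform probability on a disc in $\omega$, although Condition~\ref{geo} holds.
\end{example}

\begin{example}[A plan without a control]\label{ex:white}
In $\R^3$, let $v(x)=(-x_2,x_1,0)$, and let $\omega$ be the open ball of centre $(2,0,0)$ and radius $1$. The orbits that meet $\omega$ fill an open solid torus, which every controlled flow preserves. Let $X$ be a Whitehead curve: it is null-homotopic in this solid torus, but lies in no ball contained in it \cite{Rolfsen}.

The angle around the axis has a continuous real lift $\varphi$ on $X$. For a large integer $n$, let each agent $x$ rotate for time $2\pi n-\varphi(x)$ and then wait. This is a plan from $X$ to $\omega$. No control evacuates $X$, since the preimage of a ball in $\omega$ would be a ball containing $X$. The restriction $d\geqslant2k+2$ in Theorem~\ref{th:time} is thus sharp for $k=1$.
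\end{example}

\end{document}
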